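\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\rin}{\to_{\mathrm{in}}}
\newcommand{\rout}{\to_{\mathrm{out}}}
\newcommand{\win}{\mathit{in}}
\newcommand{\wout}{\mathit{out}}

\title{A Data Cutoff for Sequential Consistency on\\ Data-Independent Shared-Memory Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A memory protocol is model checked with few data values and used with many. Qadeer showed that three values suffice to verify sequential consistency on a causal, symmetric and data-independent system, provided that the writes to each location are logically ordered as they occur in time.

We show that data independence alone gives a reduction to finitely many values. A data-independent system with $n$ processors is sequentially consistent for every number of values iff it is sequentially consistent with $2n^2$ values besides the initial one. The bound does not depend on the number of locations or the size of the protocol. It holds for every memory model that is specified through the sources of reads and is coherent at each location. No constant or linear bound is possible: some systems with $O(n\log n)$ locations need $\Omega(n\log n)$ values. A violation with at most $N\ge n$ writes per location needs only $O(n\log^2N)$ values. Finally, if the write order of a data-independent system is given by a finite automaton, then two values and one model checking run suffice to check that order.
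\end{abstract}

\section{Introduction}

Sequential consistency \cite{Lam79} requires that the reads and writes of a run can be interleaved, keeping the order at each processor, so that every read returns the latest value written to its location. Let $S(n,m,v)$ be a memory system with $n$ processors, $m$ locations and data values $0,\ldots,v$, where $0$ is the initial value. A model checker can explore the system only for small $v$. Most protocols move data without inspecting it, a property called {\em data independence\/} \cite{Wol86}. Even for such a protocol, a small $v$ can conceal an error. A read that should not have seen one write may be explained by another write of the same value.

Qadeer \cite{Qad01} overcame this difficulty by means of a {\em witness}, which orders the writes to each location. His theorem concerns causal, data-independent systems that are symmetric in processors and in locations, and it uses the temporal order of writes as the witness. Once the witness is fixed, a violation is a short cycle, and $\min\{n,m\}$ model checking runs on $S(n,m,2)$ detect all such cycles. If a cycle is found, either the system or the witness is wrong. The later extension to unboundedly many locations \cite{BCHQZ04} keeps the assumption on the write order. Methods that allow more general orders \cite{HQR99,CH01,BCH03} check an instance with a fixed number of values.

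In this paper, we remove the witness from the reduction, together with causality and symmetry. We prove that a data-independent system is sequentially consistent for all $v$ iff
\[
S(n,m,2n^2)\ \text{is sequentially consistent}
\]
(Theorem~\ref{thm:cutoff}). Thus a proof for this one instance, found by any method, is a proof for all data domains. The system need not be finite state. The theorem also holds for every coherent memory model in the sense of Section~\ref{sec:models}, including total store order, partial store order and release-acquire.

Without a witness, a violation is the failure of {\em every\/} write order, and there is no single cycle to preserve. Instead we preserve the source of every read. We show that the writes of a trace of any length can be colored with $2n^2$ colors so that coherence leaves each read at most one possible source of its color. A sampling argument gives $O(n\log^2N)$ colors when each location has at most $N\ge n$ writes.

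The dependence on $n$ cannot be avoided. We construct causal, symmetric, prefix-closed and data-independent systems with $O(n\log n)$ locations whose errors appear only with $\Omega(n\log n)$ values (Theorem~\ref{thm:lower}). Their traces have length $O(n\log n)$. For violations of polynomial length, our bounds are therefore within a factor $O(\log n)$ of each other. For systems with at most two writers per location, they are both $\Theta(n)$. In general, a gap between $n\log n$ and $n^2$ remains.

We also extend Qadeer's algorithm. Any witness described by a finite automaton can be checked in one run on $S(n,m,1)$, assuming only data independence (Theorem~\ref{thm:regular}). With the cutoff, this gives a procedure for finite-state systems that is not supplied with a witness and whose answers hold for all $v$. It halts on every incorrect system and on every system that has a correct witness of this kind (Corollary~\ref{cor:alg}). We do not claim that it halts on the others.

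Sections~\ref{sec:systems} and~\ref{sec:models} define memory systems and memory models. Section~\ref{sec:color} constructs the colorings, and Section~\ref{sec:cutoff} derives the cutoff. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:mc} treats model checking. Earlier work is discussed in Section~\ref{sec:related} and open questions in Section~\ref{sec:concl}.

\section{Shared-memory systems}
\label{sec:systems}

We use the model of \cite{Qad01}, slightly enlarged. A {\em memory event\/} is a read or a write, with a processor in $\{1,\ldots,n\}$, a location in $\{1,\ldots,m\}$ and a non-negative integer value. We also allow events from a fixed finite set $F$. These carry no data, and may stand for fences or for internal steps that one chooses to expose. The model of \cite{Qad01} has $F=\emptyset$.

A {\em memory system\/} gives, for each $v\ge1$, a set $S(n,m,v)$ of finite sequences of events with values in $\{0,\ldots,v\}$. These sequences are its {\em traces}. We put $S(n,m)=\bigcup_v S(n,m,v)$. Unless we say so, the sets need not be regular. The {\em skeleton\/} of a sequence is obtained by erasing its values. We identify an event of a sequence with its position.

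A sequence is {\em unambiguous\/} if the values written to each location are nonzero and distinct. It is {\em causal\/} if every nonzero value read from a location is also written to that location. A {\em renaming\/} is a function $\lambda$ from pairs of a location and a value to values, with $\lambda(j,0)=0$ for all $j$. The sequence $\lambda(\tau)$ is obtained from $\tau$ by replacing each value $a$ at location $j$ by $\lambda(j,a)$.

Our only standing assumption is Assumption~2 of \cite{Qad01}.

\begin{assumption}[Data independence]
\label{ass:di}
For every $v\ge1$, the traces of $S(n,m,v)$ are exactly the sequences $\lambda(\tau)$, where $\tau$ is an unambiguous trace of $S(n,m)$ and $\lambda$ is a renaming into $\{0,\ldots,v\}$.
\end{assumption}

A system is {\em symmetric\/} if each $S(n,m,v)$ is closed under permutations of processors and of locations. It is {\em causal\/} if all its traces are.

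\section{Source maps and memory models}
\label{sec:models}

A {\em source map\/} $s$ of a sequence assigns to each memory event $x$ either a write with the same location and value, or the symbol $\bot$. The symbol $\bot$ is allowed only when $x$ has value $0$. Every write is its own source.

The map $s$ is {\em coherent\/} if, for each location, there is a total order $\sqsubseteq$ on $\bot$ and the writes to that location, with $\bot$ least, that has the following property.
\begin{quote}
If a processor performs $x$ and later $y$ at this location, then $s(x)\sqsubseteq s(y)$. The inequality is strict when $y$ is a write.
\end{quote}
This is the usual requirement of sequential consistency per location \cite{AMT14}. It depends only on $s$ and the skeleton.

A {\em coherent memory model\/} is any set $\mathcal M$ of pairs consisting of a skeleton and a coherent map on its positions. A sequence {\em satisfies\/} $\mathcal M$ if it has a source map that, paired with its skeleton, belongs to $\mathcal M$. A set of traces satisfies $\mathcal M$ if each of its members does. A source map of $\tau$ is also a source map of $\lambda(\tau)$. Hence renaming preserves satisfaction.

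A {\em schedule\/} of a sequence is a reordering of its memory events that preserves the order at each processor. It is {\em serial\/} if every read has the value of the latest earlier write to its location, or $0$ when there is none. A sequence is {\em sequentially consistent\/} if it has a serial schedule.

Sequential consistency is a coherent memory model. Its pairs are those in which, for some schedule, $s(x)$ is always the latest write to the location of $x$ at or before $x$, or $\bot$ if there is none. The order of writes in that schedule serves as $\sqsubseteq$. The standard axiomatic definitions of total store order, partial store order and release-acquire for reads and writes also have this form; see \cite{AMT14,CP26}.

\section{Faithful colorings}
\label{sec:color}

Throughout this section, we fix an unambiguous sequence and consider only its events at one location. Let $V$ be the set of values written there, and let $t(x)$ be the value of event $x$. We identify each write with its value and $\bot$ with $0$.

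A {\em coloring\/} with $c$ colors is a function $\chi$ from values to $\{0,\ldots,c\}$ with $\chi(0)=0$. An {\em explanation\/} of $\chi$ is a coherent source map $s$ of the sequence renamed by $\chi$. Thus $s(x)\in V\cup\{0\}$ and $\chi(s(x))=\chi(t(x))$ for every $x$, and $s(x)=t(x)$ when $x$ is a write. We write $\sqsubseteq$ for an order that makes $s$ coherent. The explanation is {\em correct on\/} a set $Y$ if $s(x)=t(x)$ whenever $t(x)\in Y$. The coloring is {\em faithful\/} if it has no explanation other than $t$.

\medskip\noindent{\bf Example.}
Let one processor write $1,\ldots,K$. If a second processor reads all these values in order, coloring by parity with colors $1$ and $2$ is faithful. Consecutive reads have different colors, so their sources increase strictly, and there are only $K$ writes. If instead $K$ processors read one value each, a faithful coloring must distinguish all $K$ values.

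\subsection{Incoherent locations}

We first dispose of the case in which $t$ itself is not an explanation.

\begin{lemma}
\label{lem:incoherent}
If $t$ is not a coherent source map, then some coloring with $\max\{n,2\}$ colors has no explanation.
\end{lemma}

\begin{proof}
If a read has a value outside $V\cup\{0\}$, give that value color $1$ and all others color $0$. The read then has no source.

Otherwise $t$ is a source map. Form a graph on $V\cup\{0\}$. It has an edge from $t(x)$ to $t(y)$ whenever a processor performs $x$ and later $y$, and either $t(x)\ne t(y)$ or $y$ is a write. If the graph were acyclic and had no edge into $0$, a topological order starting at $0$ would make $t$ coherent. So there are two cases.
\begin{enumerate}
\item Some pair $x,y$ gives an edge into $0$. Give all of $V$ color $1$. An explanation would have $s(x)\ne0=s(y)$, contrary to coherence.
\item There is a cycle in $V$. Let $C$ be a shortest one. Suppose that $|C|\ge3$ and that two of its edges come from pairs $x,y$ and $x',y'$ of the same processor. Their tails differ, so we may assume that $x$ precedes $x'$. Then $t(x)\to t(x')$ is an edge. Since $C$ has no chord, $t(x')=t(y)$. Now $t(x),t(x'),t(y')$ are three distinct consecutive vertices of $C$, and $t(x)\to t(y')$ is a chord. This contradiction shows that $|C|\le\max\{n,2\}$.

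Give the values on $C$ distinct nonzero colors and all others color $0$. An explanation would be correct on $C$. Every edge of $C$ would then increase strictly in $\sqsubseteq$, which is impossible.\qedhere
\end{enumerate}
\end{proof}

\subsection{Adding a layer}

We now assume that $t$ is coherent, and let $<$ be an order on $V$ that makes it so. Every processor encounters its values in the order $<$. For $a\in V$, let $o(a)$ be the processor that writes $a$. Let $P(a)$ be the set of processors that read or write $a$.

We color $V$ in layers, using a separate set of colors for each layer. Let $Y$ and $D$ be disjoint subsets of $V$, and put $X=Y\cup D$. Here $Y$ holds values whose reads are already forced, and $D$ is the next layer.

A processor $p$ is {\em anchored\/} at $a\in X$ if $p=o(a)$, or if $a\in Y$ and $p\in P(a)$. Let $<_Y$ be the transitive closure of the pairs $a<b$ in $X$ such that some processor is anchored at both. Let $\le_Y$ be its reflexive closure. For every explanation $s$ that is correct on $Y$,
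\begin{equation}
\label{eq:forced}
a<_Y b\quad\text{implies}\quad a\sqsubset b.
\end{equation}
Indeed, a processor anchored at $a<b$ has events $x,y$ with $s(x)=t(x)=a$ and $s(y)=t(y)=b$. Coherence of $t$ puts $x$ before $y$, and coherence of $s$ gives $a\sqsubset b$.

For $a,b\in D$ with $a<_Y b$, we define two relations.
\begin{enumerate}
\item $a\rin b$ if every $p\in P(b)$ lies in $P(e)$ for some $e\in X$ with $a\le_Y e<b$.
\item $a\rout b$ if every $p\in P(a)$ lies in $P(e)$ for some $e\in X$ with $a<e\le_Y b$.
\end{enumerate}
The first will keep the readers of $b$ from using an earlier write. The second will keep the readers of $a$ from using a later one. Let $\win(Y,D)$ be the largest size of a subset of $D$ with no pair related by $\rin$. Define $\wout(Y,D)$ in the same way. These definitions use only $<$, $o$ and $P$, and reversing $<$ exchanges the two numbers.

\begin{lemma}
\label{lem:layer}
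The set $D$ can be given at most $\win(Y,D)+\wout(Y,D)$ nonzero colors with the following property. If these colors are not used outside $D$, then every explanation that is correct on $Y$ is correct on $D$.
\end{lemma}

\begin{proof}
For $a,b\in D$, write $a\ll b$ if $a\rout c\rin b$ for some $c\in D$. This relation is contained in $<_Y$. It is transitive, because $a\rout c<_Y c'$ with $c'\in D$ implies $a\rout c'$. Hence it is a strict partial order.

Let $A$ be an antichain of $\ll$. At most $\wout(Y,D)$ elements of $A$ have no $\rout$-predecessor in $A$. At most $\win(Y,D)$ have no $\rin$-successor in $A$. An element with both would give a pair of $A$ related by $\ll$. So $|A|\le\win(Y,D)+\wout(Y,D)$. By Dilworth's theorem \cite{Dil50}, a finite partial order whose antichains have size at most $k$ can be partitioned into $k$ chains. We use one color for each chain.

Let $s$ be an explanation that is correct on $Y$. By (\ref{eq:forced}), the orders $\ll$ and $\sqsubset$ agree on each chain. Fix a processor $p$, and consider its events with values in $X$.

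Suppose that one of them has $s(x)\sqsubset t(x)$, and let $x$ be the first. Put $a=s(x)$ and $b=t(x)$. Then $b\in D$, and $a$ has the color of $b$. Thus $a\rout c\rin b$ for some $c$. Since $p\in P(b)$, it has an event $y$ whose value $e\in X$ satisfies $c\le_Y e<b$. This event precedes $x$. By coherence, the choice of $x$, and (\ref{eq:forced}),
\[
a=s(x)\sqsupseteq s(y)\sqsupseteq e\sqsupseteq c\sqsupset a,
\]
a contradiction.

Suppose next that one of them has $s(x)\sqsupset t(x)$, and let $x$ be the last. Put $a=t(x)$ and $b=s(x)$. Again $a\rout c\rin b$ for some $c$. Since $p\in P(a)$, it has an event $y$ whose value $e\in X$ satisfies $a<e\le_Y c$. This event follows $x$, and
\[
b=s(x)\sqsubseteq s(y)\sqsubseteq e\sqsubseteq c\sqsubset b,
\]
again a contradiction. Hence $s$ is correct on $X$.
\end{proof}

\subsection{Layers by writer}

The order of the writes of one processor is forced in every explanation. These writes can therefore form a layer with $Y$ empty.

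\begin{lemma}
\label{lem:writer}
If at most $w$ processors write to the location, there is a faithful coloring with $2nw$ colors.
\end{lemma}

\begin{proof}
Let $D$ be the set of values written by a processor $q$, and let $Y=\emptyset$. Then $<_Y$ is the order $<$ on $D$. Suppose that no pair among $a_1<\cdots<a_k$ in $D$ is related by $\rin$. For each $i\ge2$, the failure of $a_1\rin a_i$ gives a processor $p_i\in P(a_i)$ outside $P(a_1)\cup\cdots\cup P(a_{i-1})$. The processors $q,p_2,\ldots,p_k$ are distinct, so $k\le n$. Thus $\win(\emptyset,D)\le n$. By reversal, $\wout(\emptyset,D)\le n$.

Apply Lemma~\ref{lem:layer} to each writer, with disjoint sets of $2n$ colors. Every explanation is correct on $V$. It is also correct on $\{0\}$, since no write has color $0$.
\end{proof}

\subsection{Layers by sampling}

Reads that are already forced also order the writes of different processors. We now show that a random half of the values orders the other half well. Let $N\ge\max\{n,|V|\}$ and $L=\lceil\log_2(N+1)\rceil$.

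\begin{lemma}
\label{lem:sample}
Every $X\subseteq V$ can be partitioned into $Y$ and $D$ so that $|Y|\le|X|/2$ and both $\win(Y,D)$ and $\wout(Y,D)$ are at most $11nL$.
\end{lemma}

\begin{proof}
Put each element of $X$ in $Y$ by an independent fair coin. Then $|Y|\le|X|/2$ with probability at least $1/2$. By reversal, it is enough to show that $\win(Y,D)>11nL$ has probability less than $1/4$.

Fix a set $Z\subseteq X$ with $|Z|\le n$. We scan $X$ in increasing order and keep a set $R_p\subseteq Z$, initially empty, for each processor $p$. At a value $b$, we take three steps.
\begin{enumerate}
\item Put $U=\bigcup_{p\in P(b)}R_p$. Call $b$ {\em critical for $Z$\/} if $U\ne\emptyset$ and $\bigcap_{p\in P(b)}R_p=\emptyset$.
\item Reveal the coin of $b$. If $b\in Y$, replace $R_p$ by $U$ for every $p\in P(b)$.
\item If $b\in Z$, add $b$ to $R_{o(b)}$.
\end{enumerate}
The sets only grow. By induction on the scan, we have the invariant
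\begin{equation}
\label{eq:inv}
a\in R_p\ \text{ implies that $p$ is anchored at a scanned value $e$ with } a\le_Y e.
\end{equation}

Let $H(k)=\sum_{i=1}^k1/i$ and $\Phi=\sum_pH(|R_p|)$. The quantity $\Phi$ never decreases, and $0\le\Phi\le nH(n)\le n\log_2(n+1)\le nL$. A critical value $b$ that falls in $Y$ increases $\Phi$ by at least
\[
\sum_{p\in P(b)}\bigl(H(|U|)-H(|R_p|)\bigr)\ \ge\ \sum_{p\in P(b)}\frac{|U\setminus R_p|}{|U|}\ \ge\ 1.
\]
The last step holds because each element of $U$ is missing from some $R_p$ with $p\in P(b)$. So at most $nL$ critical values fall in $Y$.

Whether a value is critical is determined before its coin is revealed. The probability of having $10nL$ or more critical values is therefore at most the probability that the number $h$ of heads in $10nL$ fair tosses is at most $nL$. Markov's inequality applied to $2^{-h}$ bounds this by
\[
2^{nL}(3/4)^{10nL}<2^{-3nL}.
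\]
There are at most $(N+1)^n\le2^{nL}$ choices of $Z$. So with probability greater than $3/4$, every $Z$ has fewer than $10nL$ critical values.

Assume that this happens, and let $A\subseteq D$ contain no pair related by $\rin$. Form $Z$ by taking, for each processor that writes an element of $A$, the least such element. We claim that each $b\in A\setminus Z$ is critical for $Z$. When $b$ is scanned, $R_{o(b)}$ already contains an element of $Z$, so $U\ne\emptyset$. Suppose that some $a$ lies in $R_p$ for all $p\in P(b)$. By (\ref{eq:inv}), each such $p$ is anchored at a value $e$ with $a\le_Y e<b$. Taking $p=o(b)$ also gives $a<_Y b$. Hence $a\rin b$, although $a\in Z\subseteq A$. This proves the claim, and so $|A|\le n+10nL\le11nL$.
\end{proof}

\begin{lemma}
\label{lem:short}
There is a faithful coloring with $22nL^2$ colors.
\end{lemma}

\begin{proof}
Put $X_0=V$. Use Lemma~\ref{lem:sample} to split $X_i$ into $Y=X_{i+1}$ and $D=D_i$. Since $|X_L|\le N/2^L<1$, the sets $D_0,\ldots,D_{L-1}$ partition $V$. Color each $D_i$ by Lemma~\ref{lem:layer}, with its own set of $22nL$ colors. An explanation that is correct on $X_{i+1}$ is then correct on $X_i$. Starting from $X_L=\emptyset$, we find that every explanation is correct on $V$. As before, it is correct on $\{0\}$.
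\end{proof}

\section{Data reduction}
\label{sec:cutoff}

A faithful coloring at each location preserves every violation of a coherent memory model. This gives our main theorem.

\begin{theorem}
\label{thm:cutoff}
Let $S$ be a data-independent memory system. Let $\mathcal M$ be sequential consistency or any other coherent memory model.
\begin{enumerate}
\item $S(n,m)$ satisfies $\mathcal M$ iff $S(n,m,2n^2)$ does.
\item Suppose that in every trace each location is written by at most $w\ge1$ processors. Then $S(n,m)$ satisfies $\mathcal M$ iff $S(n,m,2nw)$ does.
\item Let $N\ge n$. If a trace with at most $N$ writes to each location violates $\mathcal M$, then so does a trace of $S(n,m,22n\lceil\log_2(N+1)\rceil^2)$ with the same skeleton.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is part 2 with $w=n$, and the forward implication of part 2 is immediate. For the remaining statements, take a trace that violates $\mathcal M$, and let $c$ be the claimed number of values. By Assumption~\ref{ass:di}, the trace is a renaming of an unambiguous trace $\tau$. Since renaming preserves satisfaction, $\tau$ violates $\mathcal M$.

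Every location of $\tau$ has a faithful coloring with $c$ colors. Where $t$ is a coherent source map, this follows from Lemma~\ref{lem:writer} or Lemma~\ref{lem:short}. Elsewhere it follows from Lemma~\ref{lem:incoherent}, since $c\ge2n$. These colorings form a renaming $\lambda$. By Assumption~\ref{ass:di}, $\lambda(\tau)$ is a trace of $S(n,m,c)$.

Suppose that $\lambda(\tau)$ satisfies $\mathcal M$ through a source map $s$. At each location, $s$ is an explanation, so it equals $t$. Hence $s$ is a source map of $\tau$. The two sequences have the same skeleton, so $\tau$ satisfies $\mathcal M$, a contradiction.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

In this section, we construct systems that are sequentially consistent only when there are few values. We first find a sequence on one location in which merging any two values lets some read run ahead of its write. We then add two processors that force some read to do so.

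\subsection{Fragile sequences}

Let $\rho$ be a serial sequence on location $1$ that writes $1,\ldots,K$ in this order and never reads $0$. We call $\rho$ {\em fragile\/} if, for all $1\le a<b\le K$, it has a read $r$ of value $b$ and a schedule $\rho_{ab}$ such that
\begin{enumerate}
\item $r$ precedes the write of $b$, and the latest write before $r$ is that of $a$;
\item every other read has the value of the latest write before it.
\end{enumerate}

\begin{lemma}
\label{lem:fragile}
For each $K\ge1$, there is a fragile sequence with $K$ values, $K+1$ processors and one writer. For each $d\ge1$, there is a fragile sequence with $K=d\,3^{d-1}$ values, $3^d$ processors and length $3K$.
\end{lemma}

\begin{proof}
For the first claim, let one processor write all values, and let each value be read by a separate processor. To obtain $\rho_{ab}$, move the read of $b$ to just after the write of $a$.

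For the second, name the processors by the vectors in $\{0,1,2\}^d$. For each $\ell\le d$ and each triple of processors that differ only in coordinate $\ell$, form a {\em block\/} of level $\ell$. In this block, the processor whose $\ell$-th coordinate is $0$ writes a new value, and the other two read it. The sequence $\rho$ lists the blocks level by level. We identify blocks with their values. A block {\em reaches\/} another if they are joined by a sequence of blocks of increasing levels in which consecutive blocks share a processor. Each block reaches itself.

Let $a<b$ have levels $k\le\ell$. We choose a reader $p$ of $b$ such that $a$ reaches no block of $p$ of level less than $\ell$. If $k=\ell$, either reader will do. If $k<\ell$, consider the blocks of level less than $\ell$ that $a$ reaches. All their processors have the same $\ell$-th coordinate. The two readers of $b$ differ in that coordinate, so one of them will do. In both cases, $p$ is not in block $a$.

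The schedule $\rho_{ab}$ starts with the blocks of level less than $\ell$ that $a$ does not reach, in the order of $\rho$. These form an initial segment at every processor. They include all blocks of level less than $k$ and all blocks of $p$ before $b$. Next comes block $a$, then the read of $b$ by $p$, and then all remaining events in the order of $\rho$. The order at each processor is preserved, and both conditions hold.
\end{proof}

\subsection{Forcing an early read}

\begin{lemma}
\label{lem:force}
Let $\rho$ be fragile, with $K\ge3$ values and at most $n-2$ processors. There is a causal, symmetric, prefix-closed and data-independent system $S$ such that $S(n,m,v)$ is sequentially consistent for all $v\le K-2$, but $S(n,m)$ is not. Both $m$ and the lengths of the traces are $O(n+|\rho|)$. In each trace, the number of writers of a location is at most the larger of $2$ and the number of writers in $\rho$.
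\end{lemma}

\begin{proof}
We use $n-2$ {\em workers}, which include the processors of $\rho$, and two further processors $A$ and $B$. Let $r_1,\ldots,r_T$ be the reads of $\rho$, and let $w_i$ be the write of the value of $r_i$. We add locations $z$ and $g$, locations $x_i,y_i$ for $1\le i\le T$, and a location $f_p$ for each processor $p\ne B$. We write $W(x,a)$ and $R(x,a)$ for a write and a read of value $a$ at location $x$.

The events of a worker $p$ come in three parts.
\begin{enumerate}
\item It performs $W(x_i,1)$ for each of its reads $r_i$, and then $W(f_p,1)$.
\item It performs its events of $\rho$. For every $i$, the event $R(x_i,1)$ is attached just after $r_i$, and $W(y_i,1)$ is attached just before $w_i$.
\item It performs $R(g,1)$, and then $R(y_i,1)$ for each $i$ such that $w_i$ is its write.
\end{enumerate}
Processor $A$ performs
\[
W(z,1)\ W(f_A,1)\ C_1\cdots C_T\ R(g,1)\ R(z,T+1),
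\]
where
\[
C_i=W(x_i,2)\ W(y_i,2)\ R(z,i)\ W(z,i+1)\ R(x_i,2)\ R(y_i,2).
\]
Processor $B$ performs $R(f_p,1)$ for every $p\ne B$, then $\beta=W(z,T+2)$, and then $W(g,1)$.

Let $\tau$ list the first two events of $A$, part 1 of all workers, the events of $B$, part 2 in the order of $\rho$, part 3, and the rest of $A$. This sequence is unambiguous, and each read follows the write of its value.

\smallskip\noindent{\em The sequence $\tau$ is not sequentially consistent.}
Suppose that it has a serial schedule. A {\em section\/} is the interval of the schedule from a write to a later read of the same location and value by the same processor. No other write to that location can lie inside a section. In particular, the two sections on $x_i$ are disjoint, and so are the two on $y_i$.

The event $\beta$ follows every $W(f_p,1)$ and precedes every $R(g,1)$. So it lies between $W(z,1)$ and $R(z,T+1)$. It lies in no section of $A$ on $z$, so for some $i$ it lies between $R(z,i)$ and $W(z,i+1)$. It is then inside the sections of $A$ on $x_i$ and $y_i$. The worker's section on $x_i$ starts before $\beta$, so it must end before $\beta$. The worker's section on $y_i$ ends after $\beta$, so it must start after $\beta$. Thus $r_i$ precedes $w_i$, the only write of its value. This is a contradiction.

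\smallskip\noindent{\em If $\lambda(1,a)=\lambda(1,b)$ for some $1\le a<b\le K$, every prefix of $\lambda(\tau)$ is sequentially consistent.}
Let $r_i$ be the exceptional read of $\rho_{ab}$. We schedule the events in this order:
\begin{itemize}
\item the events of $A$ before $C_i$, and then part 1 of all workers;
\item part 2 in the order of $\rho_{ab}$, up to $r_i$ and its attached read;
\item the first three events of $C_i$, all of $B$, and the last three events of $C_i$;
\item the rest of part 2 in the order of $\rho_{ab}$, then part 3, and then the rest of $A$.
\end{itemize}
For $k\ne i$, the block $C_k$ runs before the workers start or after they finish. The block $C_i$ runs after the worker's section on $x_i$ and before the worker's section on $y_i$. The write $\beta$ lies between two sections on $z$. The locations $f_p$ and $g$ are written before they are read. Therefore each read other than $r_i$ has the value of the latest write to its location. The latest write for $r_i$ has value $a$, so the schedule becomes serial after renaming.

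Each read follows, in $\tau$, the write from which it reads in this schedule. For $r_i$, this holds because $a<b$. Hence the renamed schedule stays serial when restricted to any prefix of $\tau$.

\smallskip
Now let $\mathcal B$ consist of the prefixes of $\tau$ under all permutations of processors and locations. Let $S(n,m,v)$ consist of the renamings of members of $\mathcal B$ into $\{0,\ldots,v\}$. This system is causal, symmetric and prefix-closed. It is data independent because the members of $\mathcal B$ are unambiguous traces of $S(n,m)$ and renamings compose. It contains $\tau$. If $v\le K-2$, every renaming merges two of the $K$ values of $\rho$, so every trace of $S(n,m,v)$ is sequentially consistent. The bounds on sizes and writers follow from the construction.
\end{proof}

Lemmas~\ref{lem:fragile} and~\ref{lem:force} together give the following theorem. For its second part, take $K=n-3$.

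\begin{theorem}
\label{thm:lower}
In each of the following cases, there is a causal, symmetric, prefix-closed and data-independent system, with finitely many traces for each $v$, such that $S(n,m,c)$ is sequentially consistent and $S(n,m)$ is not.
\begin{enumerate}
\item $n\ge11$ and $c=d\,3^{d-1}-2=\Omega(n\log n)$, where $d=\lfloor\log_3(n-2)\rfloor$. Here $m$ and the lengths of the traces are $O(n\log n)$.
\item $n\ge6$ and $c=n-5$. Here $m=O(n)$, and each location has at most two writers in each trace.
\end{enumerate}
\end{theorem}

With at most two writers per location, the least cutoff valid for all $m$ thus lies between $n-4$ and $4n$.

\section{Model checking memory systems}
\label{sec:mc}

A {\em witness\/} $\Omega$ gives, for every trace, a total order on the writes to each location. We call it {\em regular\/} if a finite automaton, reading the skeleton of a trace with two writes $x$ and $y$ marked, decides whether $x$ precedes $y$ in $\Omega$. The temporal order is regular. So is the order in which writes leave bounded first-in first-out buffers, as in lazy caching \cite{ABM93}, if departures are recorded in $F$ and pending writes are placed last in temporal order.

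Let $\tau$ be causal and unambiguous. The $h$-th write to a location under $\Omega$ has {\em rank\/} $2h$, and the reads of its value have rank $2h+1$. Reads of $0$ have rank $1$. The {\em constraint graph\/} of \cite{Qad01} has a processor edge $x\to y$ when a processor performs $x$ and later $y$. It has a location edge $x\to y$ when the events have the same location and $x$ has smaller rank. A topological order of this graph is a serial schedule.

We call $\Omega$ {\em correct\/} if every unambiguous trace of $S(n,m)$ is causal and has an acyclic constraint graph. By Assumption~\ref{ass:di}, $S(n,m)$ is then sequentially consistent. The next theorem adapts the argument of \cite[Theorems~6.1 and~8.1]{Qad01}. It saves a value by letting the monitor recognize the first write of $1$.

\begin{theorem}
\label{thm:regular}
From an automaton for a regular witness $\Omega$ of a data-independent system, one can compute a regular language $\mathit{Bad}$ such that $\Omega$ is correct iff $S(n,m,1)\cap\mathit{Bad}=\emptyset$.
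\end{theorem}

\begin{proof}
A sequence with values in $\{0,1\}$ belongs to $\mathit{Bad}$ if it satisfies one of two conditions.
\begin{enumerate}
\item[B1] Some read returns $1$ from a location to which $1$ is never written.
\item[B2] At each location, $\Omega$ puts the writes of $0$ before the writes of $1$. Moreover, there are events $u_1,v_1,\ldots,u_k,v_k$, with $1\le k\le n$ and indices taken modulo $k$, such that for all $i$:
\begin{itemize}
\item some processor performs $u_i$ and later $v_i$;
\item $v_i$ and $u_{i+1}$ have the same location, and $u_{i+1}$ has value $1$;
\item $v_i$ has value $0$, or is the first write of $1$ to that location under $\Omega$.
\end{itemize}
\end{enumerate}
These conditions are built from regular predicates by Boolean operations and quantification over positions. They therefore define a regular language, effectively. Note that renaming does not change $\Omega$.

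($\Rightarrow$) Suppose that a trace $\lambda(\tau)$ of $S(n,m,1)$ lies in $\mathit{Bad}$, where $\tau$ is an unambiguous trace. If $\tau$ is not causal, then $\Omega$ is not correct. Otherwise B1 fails, so B2 holds. At the location of $v_i$ and $u_{i+1}$, let the $h$-th write be the first that is renamed to $1$. It exists by causality. In $\tau$, the rank of $v_i$ is at most $2h$, and that of $u_{i+1}$ is at least $2h$. Only one event there has rank $2h$. So either $v_i=u_{i+1}$ or $v_i\to u_{i+1}$ is an edge. With the edges $u_i\to v_i$, we obtain a closed walk of positive length. Thus $\Omega$ is not correct.

($\Leftarrow$) Suppose that $\Omega$ is not correct, as shown by an unambiguous trace $\tau$. If $\tau$ is not causal, rename an offending value to $1$ and everything else to $0$. The result satisfies B1.

Otherwise take a shortest cycle of the constraint graph, and attribute each edge to one processor or one location. No two edges $x\to y$ and $x'\to y'$ have the same attribution. If they did, we could assume that $x$ is no later than $x'$, in time or in rank respectively, and the edge $x\to y'$ would shorten the cycle. Two consecutive edges of the same kind would have the same attribution. Hence the kinds alternate. The cycle has the form $u_1,v_1,\ldots,u_k,v_k$ with $k\le n$, and its location edges $v_i\to u_{i+1}$ belong to distinct locations.

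The rank of $u_{i+1}$ is $2h$ or $2h+1$ for some $h\ge1$. At its location, rename the first $h-1$ written values to $0$ and the others to $1$. The event $v_i$ has rank at most $2h$, so it gets value $0$ or is the first write of $1$. At all remaining locations, rename every value to $0$. The result is a trace of $S(n,m,1)$ that satisfies B2.
\end{proof}

A failed witness does not show that the system is wrong. The cutoff supplies a single instance in which every real error appears.

\begin{corollary}
\label{cor:alg}
There is a procedure that takes a finite automaton for $S(n,m,2n^2)$, where $S$ is data independent, and has the following properties. If it halts, it reports correctly whether $S(n,m,v)$ is sequentially consistent for all $v$. It halts whenever $S(n,m)$ is not sequentially consistent, and whenever $S(n,m)$ has a correct regular witness.
\end{corollary}

\begin{proof}
By Assumption~\ref{ass:di}, $S(n,m,1)$ consists of the given traces that use only $0$ and $1$, and it has the same skeletons as $S(n,m)$. We interleave two enumerations.

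The first lists the given traces and tests each for a serial schedule. By Theorem~\ref{thm:cutoff}, it finds a violation iff $S(n,m)$ has one.

The second lists finite automata over marked skeletons. For each, it tests whether the automaton totally orders the writes to each location in every trace of $S(n,m,1)$. This is an inclusion between regular languages. If the test succeeds, it applies Theorem~\ref{thm:regular}. It stops when it finds a correct witness.
\end{proof}

The enumeration of witnesses is not meant to be efficient. Any sound method for a fixed number of values can be run on $S(n,m,2n^2)$ alongside it. By Theorem~\ref{thm:cutoff}, the success of that method also proves the system correct for all $v$.

\section{Related work}
\label{sec:related}

The closest work is that of Qadeer \cite{Qad01}. We take from it the system model, the form of data independence, and the cycle argument of Section~\ref{sec:mc}. Bingham, Condon, Hu, Qadeer and Zhang \cite{BCHQZ04} treat unboundedly many locations and values by abstraction. They assume symmetry, the temporal write order and some syntactic restrictions. The tests of Nalumasu {\em et al.}\ \cite{NGMG98} use few values but are incomplete for sequential consistency. We know of no earlier data cutoff for sequential consistency under data independence alone.

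Alur, McMillan and Peled \cite{AMP96} proved that sequential consistency of general finite-state systems is undecidable. Henzinger, Qadeer and Rajamani \cite{HQR99} and Condon and Hu \cite{CH01} verify it with finite-state observers. The latter generate the write order by a finite-state device, and our regular witnesses follow that idea. Bingham, Condon and Hu \cite{BCH03} decide, for each $k$, a strengthening of sequential consistency with view windows of size $k$. For data-independent systems, Theorem~\ref{thm:cutoff} says how many values such methods need.

For weaker models, Bouajjani {\em et al.}\ \cite{BEGH17} describe the violations of causal consistency by finitely many patterns and reduce its verification to five values. Abdulla {\em et al.}\ \cite{AAAEG25} decide release-acquire consistency for register machines. Conrado and Pavlogiannis \cite{CP26} study which models are definable in monadic second-order logic over reads-from graphs. Our cutoff needs no description of the violations of the model. Chakraborty {\em et al.}\ \cite{CKMP24} bound the number of values in particular hardness constructions by inserting auxiliary events. In our setting, the trace is arbitrary and no event can be added.

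Several proof ideas come from other areas. Revealing coins during a scan, as in Lemma~\ref{lem:sample}, is the method of the sampling lemma of Karger, Klein and Tarjan \cite{KKT95}. The blocks of Lemma~\ref{lem:fragile} form a butterfly network. Kempe, Kleinberg and Kumar \cite{KKK02} use the similar time-labeled hypercube for an $n\log n$ lower bound on temporal connectivity. The use of a write and its read to impose a choice between two orders, as in Lemma~\ref{lem:force}, goes back to Papadimitriou \cite{Pap79} and to Gibbons and Korach \cite{GK97}.

\section{Conclusions}
\label{sec:concl}

Data independence is enough to reduce sequential consistency for all data domains to sequential consistency for one. Knowledge of the write order affects how many values are needed. A regular witness can be checked with two. Without a witness, the least cutoff valid for all $m$ is at least of order $n\log n$ and at most $2n^2$.

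We have not closed this gap. By Theorem~\ref{thm:cutoff}, a lower bound of $n^{1+\varepsilon}$ would require violations of length $2^{\Omega(n^{\varepsilon/2})}$. Our lower bounds use a number of locations that grows with $n$, so the cutoff for fixed $m$ may be smaller. The results concern finite traces of atomic reads and writes. They do not cover operations such as compare-and-swap, whose behavior depends on the data.

\end{document}
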